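# SOLVING NONLINEAR INEQUALITIES OF UNKNOWN SCALE IN AN OPTIMAL NUMBER OF EVALUATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that $m\ge2$ smooth inequalities in $n$ unknowns satisfy a quantitative form of the Mayne–Polak–Heunis hypotheses, with condition number $\kappa$, after each is multiplied by an unknown factor in $[1,2]$. We show that, for fixed $n$ and $m$, the worst-case number of function and Jacobian evaluations needed to solve them is of exact order $\kappa^e$, where $e=\min\{n/2,\ n/2-1+m/(n+1),\ m-1\}$. Consequently, for $n,m\ge3$, no algorithm that is invariant under rescaling of the constraints can match the $O(\kappa)$ cost of the Mayne–Polak–Heunis algorithm on correctly scaled systems.

## 1. INTRODUCTION

Mayne, Polak and Heunis [1] modified Newton's method so that it solves

$$g^j(x)\le0,\qquad j=1,\dots,m,$$

after finitely many iterations, provided the iterates stay bounded. Their main hypothesis is that the gradients of the *largest* constraint functions are positively linearly independent wherever $\max_jg^j\ge0$. Their aim was to gain finite termination without losing the advantages of Newton's method.

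One advantage is lost. Multiplying each $g^j$ by its own positive constant, as happens when physical units are changed, alters neither the feasible set nor the Newton step. It does alter which constraints are largest, and hence both the hypothesis and the algorithm of [1]. Invariance under such changes is a long-standing design principle [4, 5]. It also seems easy to restore, for instance by dividing each constraint by its magnitude at the starting point. We determine what restoring it must cost.

We assume Lipschitz gradients and a uniform margin in the independence hypothesis, extending slightly into the feasible set. These assumptions, H1–H3 below, define a condition number $\kappa$. Under them the algorithm of [1] uses $O(\kappa)$ evaluations, however large $m$ is. For $n\ge1$ and $m\ge2$ put

$$e=e(n,m)\triangleq\min\Big\{\frac n2,\ \ \frac n2-1+\frac m{n+1},\ \ m-1\Big\}.\tag{1}$$

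For fixed $n$ and $m$ we prove the following.

- If the assumptions hold only after multiplication by unknown factors in $[1,2]$, then order $\kappa^e$ evaluations are necessary and sufficient.
- Every scale-invariant algorithm needs order $\kappa^e$ evaluations on some system that satisfies the assumptions *as it is given*. There is a scale-invariant algorithm that uses $O(\kappa^e\log^m\kappa)$.

The lower bounds allow randomization and derivatives of all orders. The upper bounds are deterministic, use first derivatives, and take the constants in the assumptions as known. Only evaluations are counted.

A one-dimensional example shows the mechanism. For large $T$, the inequalities $T+x\le0$ and $T-x\le0$ are inconsistent. Choose $|c|\le T/3$ and divide them by $1+c/T$ and $1-c/T$. Their maximum now has a V-shaped minimum of height $T$ at $c$. Subtract from both a bump of height $2T$, width $O(\sqrt T)$ and bounded curvature, centred at $c$. The new system is regular and feasible, and descent leads directly to $c$. If the two factors are multiplied back, however, nothing outside the bump depends on $c$. An invariant algorithm must therefore try order $\sqrt T$ places. In higher dimensions the feasible set can also be hidden at the end of a narrow channel. The best length for the channel produces the middle term of (1).

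Finite termination was extended to nonsmooth problems by Fukushima [2] and Pang [3]. For regular equations with a given scaling, Nesterov [6] obtained a global phase that is linear in the analogue of $\kappa$. The closest lower bounds we know are those of Shi and Wang [7], for deterministic methods with regularity at the queried points, and of Yudin and Gasnikov [8], for span methods with global regularity. Both are linear in $\kappa$, and neither concerns unknown scaling.

Stationary points of a single function in fixed dimension are studied in [9, 10, 11]. From [10, 11] we borrow the idea of intercepting a descent path with a net on a hypersurface. Hiding a perturbation from an algorithm is classical [12], as is varying the weights of a maximum to traverse a Pareto set [13].

The algorithm is given in §2 and analysed in §3. The lower bound is proved in §4, and §5 contains examples. The $O(\kappa)$ bound for the algorithm of [1] is verified in the Appendix.

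## 2. THE ALGORITHM

Norms are Euclidean unless otherwise marked. We write $B(x,\ell)$ and $S(x,\ell)$ for the closed ball and the sphere with centre $x$ and radius $\ell$. The letters $C$ and $c$ denote positive constants, depending only on $n$ and $m$, whose values may change from line to line.

We reserve $g$ for a correctly scaled system and define

$$\psi(x)\triangleq\max_jg^j(x),\qquad I(x)\triangleq\{j\mid g^j(x)=\psi(x)\}.$$

The system available to the algorithm is $h:\mathbb R^n\to\mathbb R^m$. For a vector $w$ of positive weights define

$$\psi_w(x)\triangleq\max_jw^jh^j(x),\qquad \phi(x)\triangleq\psi_{\mathbf 1}(x)=\max_jh^j(x).$$

An *evaluation* at $x$ returns $h(x)$ and $h_x(x)$. An algorithm chooses each evaluation point as a measurable function of the previous answers and, possibly, a random seed. It *solves* the system when it evaluates a feasible point. It is *scale-invariant* if multiplying the constraints by arbitrary positive constants does not change the distribution of its sequence of evaluation points.

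We need one subroutine. Let $X$ be $B(x,\ell)$ or $S(x,\ell)$, and let $a>0$. The procedure $\operatorname{scan}(X,a,w)$ chooses a finite set $Q\subset B(x,\ell)$ such that the balls $B(q,a)$, $q\in Q$, cover $X$. For each $q\in Q$ it evaluates at $q$, finds a solution $p$ of the convex program

$$\min_{\|p\|\le a}\ \max_j\,w^j\big[h^j(q)+h^j_x(q)p\big],\tag{2}$$

and evaluates at $q+p$. Among the points $q+p$ it returns one with the least value of $\psi_w$.

If $a\ge\ell$ we take $Q=\{x\}$. Otherwise we take $|Q|\le C(\ell/a)^n$ for the ball and $|Q|\le C(\ell/a)^{n-1}$ for the sphere. All choices are made by fixed rules.

The algorithm repeatedly halves a bound $t$ on $\phi$. To do so it sweeps through a grid of weights, carrying the current point from each weight to the next.

<u>Sweep Algorithm</u>

Parameters: $\kappa\ge2$, $\delta\in[0,1]$, $\alpha\in[0,1]$.

The algorithm stops as soon as it evaluates a point with $\phi\le0$.

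Step 0: Set $x=0$ and evaluate there. Let $t$ be the least power of 2 with $t\ge\kappa$.

Step 1: If $t=1/16$, perform $\operatorname{scan}(B(x,\frac14),\frac14,\mathbf 1)$ and stop. Otherwise set

$$\bar x=x,\qquad \ell=\tfrac18(8t)^\alpha,\qquad \lambda=1+\frac{\ell}{16t}.$$

List all $w$ such that $w^m=1+\delta$ and every other component is an integer power of $\lambda$ in $[1,(1+\delta)^2]$. Order this grid back and forth, so that consecutive vectors differ in one component, by a factor $\lambda$. Let $w$ be the first vector.

Step 2: If $\psi_w(x)>4t$, set $x=\bar x$.

Step 3: Compute

$$x'=\operatorname{scan}\big(B(x,\ell),\sqrt{t/2},\mathbf 1\big),\qquad x''=\operatorname{scan}\big(S(x,\ell),\sqrt{\ell/8},w\big).$$

Step 4: If $\phi\le t/2$ at $x'$ or $x''$, replace $x$ by such a point, halve $t$, and go to Step 1.

Step 5: If $\psi_w(x'')\le\psi_w(x)-\ell/4$, set $x=x''$ and go to Step 3.

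Step 6: If $w$ is the last vector, stop. Otherwise replace it by the next and go to Step 2. □

A *phase* is the work done with one value $t\ge1/8$. In every phase, $1/8\le\ell\le t$ and all weights lie in $[1,4]$.

## 3. CONVERGENCE ANALYSIS

For $\kappa\ge2$, let $\mathcal G(\kappa)$ be the class of systems $g:\mathbb R^n\to\mathbb R^m$ with the following properties.

H1: Each $\nabla g^j$ is Lipschitz continuous with constant 1.

H2: If $\psi(x)\ge-1$, every convex combination of $\{\nabla g^j(x)\mid j\in I(x)\}$ has norm at least 1.

H3: $\psi(0)\le\kappa$, and $\|\nabla g^j(0)\|\le\kappa$ for all $j$. □

H1 and H2 are quantitative forms of the two hypotheses of [1]. The unit constants are a normalization. Suppose the Lipschitz constant is $\Lambda$ and the convex combinations have norm at least $\mu$ wherever $\psi\ge-\mu^2/\Lambda$. Then

$$x\mapsto(\Lambda/\mu^2)\,g(\mu x/\Lambda)\tag{3}$$

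belongs to $\mathcal G(\kappa)$ for $\kappa=\max\{2,\ \Lambda\psi(0)/\mu^2,\ \max_j\|\nabla g^j(0)\|/\mu\}$.

For $0\le\delta\le1$, the systems whose scale is known to within a factor $1+\delta$ form the class

$$\mathcal G(\kappa,\delta)\triangleq\{h\mid (w^1h^1,\dots,w^mh^m)\in\mathcal G(\kappa)\text{ for some }w\in[1,1+\delta]^m\}.$$

We begin with two standard estimates.

<u>Proposition 1</u>

(a) Let $g$ satisfy H1 and H2. For all $x$ and $\ell>0$, either $\psi(y)\le-1$ for some $y\in B(x,\ell)$, or $\psi(y)\le\psi(x)-\ell$ for some $y\in S(x,\ell)$. In particular,

$$\min_{B(x,\ell)}\psi\le\psi(x)-\ell\qquad\text{if }\psi(x)\ge0\text{ and }\ell\le1.\tag{4}$$

(b) If $h$ satisfies H1, the point returned by $\operatorname{scan}(X,a,w)$ has $\psi_w\le\min_X\psi_w+\|w\|_\infty a^2$.

<u>Proof</u>

(a) Suppose $\psi>-1$ on the ball. For $0<\epsilon<1$, let $y$ minimize $\psi(y)+(1-\epsilon)\|y-x\|$ over the ball. Let $q$ be the shortest convex combination of the $\nabla g^j(y)$, $j\in I(y)$. Then $\nabla g^j(y)\cdot q\ge\|q\|^2$ for these $j$, so the directional derivative of $\psi$ along $-q/\|q\|$ is at most $-1$. Thus $y$ cannot be interior, and $\psi(y)\le\psi(x)-(1-\epsilon)\ell$. Let $\epsilon\to0$ and use compactness of the sphere.

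(b) A minimizer of $\psi_w$ on $X$ lies in some $B(q,a)$, $q\in Q$. On that ball the objective of (2) differs from $\psi_w(q+p)$ by at most $\|w\|_\infty a^2/2$. Apply this bound at the minimizer and at the solution of (2). □

<u>Proposition 2</u>

If $\phi(0)\le\kappa$, then in each phase Step 3 is executed at most

$$16t/\ell+2(1+64\delta t/\ell)^{m-1}\tag{5}$$

times. At each execution, $0<\psi_w(x)\le4t$.

<u>Proof</u>

By induction, $\phi(\bar x)\le t$ in each phase, so $\psi_w(\bar x)\le4t$ for every listed $w$. Steps 2 and 5 therefore maintain $\psi_w(x)\le4t$. Also $\psi_w(x)>0$, since $x$ has been evaluated and the algorithm has not stopped.

Since $\ln\lambda\ge\ell/(32t)$, the list has length $J\le(1+64\delta t/\ell)^{m-1}$. A change of weight increases $\psi_w(x)$ by at most $4t(\lambda-1)=\ell/4$, and Step 2 never increases it. Each move in Step 5 decreases it by at least $\ell/4$. There are therefore at most $16t/\ell+J$ moves. At most $J$ executions of Step 3 are not followed by such a move. □

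The next result allows some constraints to be missing from $h$. This will be needed when nothing is known about the scale.

<u>Proposition 3</u>

Let $g\in\mathcal G(\kappa)$ and $w_*\in[1,1+\delta]^m$. Suppose each $w_*^jh^j$ is a component of $g$, with omissions and repetitions allowed. Then the Sweep Algorithm, applied to $h$, evaluates a point at which either $\psi\le0$ or $\psi_{w_*}<\psi$.

<u>Proof</u>

We have $\psi_{w_*}\le\psi$ everywhere, $\phi(0)\le\kappa$, and $h$ satisfies H1. Suppose, for a contradiction, that

$$\psi_{w_*}=\psi>0\quad\text{at every evaluated point.}\tag{6}$$

We first show that every phase ends in Step 4. Put $\bar w=(1+\delta)w_*/w_*^m$. The list contains a vector $w$ with $w\le\bar w\le\lambda w$ componentwise. By Proposition 2, it suffices to show that Step 6 is never reached with this $w$.

Consider an execution of Step 3 with this weight, and apply Proposition 1(a) at $x$. If the ball contains $y$ with $\psi(y)\le-1$, then $\phi(y)\le0$. Proposition 1(b) gives $\phi(x')\le t/2$, and the phase ends in Step 4.

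Otherwise some $y\in S(x,\ell)$ satisfies

$$\psi_{w_*}(y)\le\psi(y)\le\psi(x)-\ell=\psi_{w_*}(x)-\ell.$$

Multiplying by $(1+\delta)/w_*^m\ge1$ and using $0<\psi_w(x)\le4t$, we obtain

$$\psi_{\bar w}(y)\le\psi_{\bar w}(x)-\ell\le\lambda\psi_w(x)-\ell\le\psi_w(x)-3\ell/4.$$

Now $\psi_w(y)\le\max\{\psi_{\bar w}(y),0\}$, and the error of the second scan is at most $\ell/2$. Hence

$$\psi_w(x'')\le\max\{\psi_w(x)-\ell/4,\ \ell/2\}.$$

If $\psi_w(x'')\le\ell/2$, then $\phi(x'')\le t/2$ and the test in Step 4 holds. If not, the test in Step 5 holds. In neither case is Step 6 reached.

The algorithm thus arrives at $t=1/16$ with $\phi(x)\le1/16$. By (6), $0<\psi(x)\le1/8$. By (4), some $y\in B(x,1/4)$ has $\psi(y)\le-1/8$, and so $\phi(y)\le-1/16$. The final scan then returns a point with $\phi\le0$, contradicting (6). □

<u>Theorem 1</u>

Let $m\ge2$, $0\le\delta\le1$ and $h\in\mathcal G(\kappa,\delta)$. The Sweep Algorithm solves $h\le0$. Moreover:

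(i) For a choice of $\alpha\in\{1,\ n/(n+1),\ 0\}$ depending only on $n$ and $m$, it uses at most $C\kappa^e$ evaluations.

(ii) For $\alpha=0$ it uses at most $C_m[\kappa+(\delta\kappa)^{m-1}]$ evaluations, where $C_m$ depends only on $m$.

<u>Proof</u>

The first assertion is Proposition 3 with $\psi_{w_*}=\psi$.

One execution of Step 3 uses at most $C(\ell^nt^{-n/2}+\ell^{(n-1)/2})$ evaluations. By (5), and because $m\ge2$, a phase uses at most

$$C\,(t/\ell)^{m-1}\big(\ell^nt^{-n/2}+\ell^{(n-1)/2}\big).\tag{7}$$

For $\alpha=1$, $n/(n+1)$ and $0$, this is at most $Ct^{n/2}$, $Ct^{n/2-1+m/(n+1)}$ and $Ct^{m-1}$ respectively. The exponents are positive and $t$ decreases geometrically from a value below $2\kappa$. Summation gives (i).

If $\alpha=0$, then $\ell=1/8$ and both scans have $Q=\{x\}$. Step 3 then uses four evaluations, and summing (5) gives (ii). □

Complete ignorance of the scale costs at most a further polylogarithmic factor.

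<u>Theorem 2</u>

For $m\ge2$ and each $\kappa\ge2$ there is a deterministic scale-invariant algorithm that solves every system $f=(u^1g^1,\dots,u^mg^m)$, with $g\in\mathcal G(\kappa)$ and arbitrary unknown $u^j>0$, in at most $C\kappa^e\log^m\kappa$ evaluations.

<u>Proof</u>

Fix $\delta=1$ and the value of $\alpha$ in Theorem 1(i). Let $N$ be the bound given there, rounded up. The derivation of that bound used only $\phi(0)\le\kappa$. Every point evaluated in a scan is within $3\kappa$ of an earlier evaluation point. By H1 and H3, we therefore have $\|\nabla g^j\|\le R\triangleq\kappa+3\kappa N$ at the first $N$ points of any run.

We search a tree in a fixed order, stopping when a point feasible for $f$ is evaluated. A node is a list of pairs $(j,\nu^j)$ with distinct indices $j$ and divisors $\nu^j>0$. The root is the empty list, and there we only evaluate at $0$. At any other node we run the Sweep Algorithm, for at most $N$ evaluations, on the listed functions $f^j/\nu^j$. We repeat the first function as necessary to obtain $m$ components.

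After this run, for each unlisted $j$, let $D_j$ be the largest value of $\|\nabla f^j\|$ at the points evaluated at the node. If $D_j>0$, create one child by appending $(j,2^{-i}D_j)$ for each integer $0\le i\le\log_2R$.

The tree has at most $[1+m(1+\log_2R)]^m$ nodes, which gives the stated count. Rescaling $f^j$ rescales its divisors by the same factor. By induction along the search, the functions $f^j/\nu^j$ and the evaluation points are unchanged, so the algorithm is scale-invariant.

Call a node *accurate* if $u^j\le\nu^j\le2u^j$ for all listed $j$. The root is accurate. Suppose an accurate node yields no feasible point. Then some unlisted $j$ belongs to $I(x)$ at one of its evaluation points $x$. This is immediate at the root and follows from Proposition 3 elsewhere. By H2, $1\le D_j/u^j\le R$, so the node has an accurate child. Since a list has at most $m$ entries, some accurate node yields a feasible point. □

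## 4. THE LOWER BOUND

Put $d=\min\{n,m-1\}$ and $k=n-d$, and write $x=(y,z)\in\mathbb R^d\times\mathbb R^k$. We construct $d+1$ constraints, and repeat one of them if $m>d+1$.

Let $a_1,\dots,a_{d+1}\in\mathbb R^d$ be unit vectors forming a regular simplex centred at $0$. Then $\sum_ja_j=0$ and $\max_ja_j\cdot\xi\ge\|\xi\|/d$ for all $\xi$. Fix $T\ge25$ and $0<\delta\le1$. Define the *decoy system*

$$f^j(y,z)\triangleq T+V(z)+a_j\cdot y,\qquad V(z)\triangleq\sqrt{1+\|z\|^2},\tag{8}$$

where $V=1$ if $k=0$. It has no feasible point, since its components have a positive sum.

For $\eta\in\mathbb R^d$ with $\|\eta\|\le\delta/3$, put

$$u^j\triangleq1+a_j\cdot\eta,\qquad \xi\triangleq y-(T+V(z))\eta,\qquad \Phi(y,z)\triangleq(\xi,z).$$

Then $2/3\le u^j\le4/3$ and

$$f^j/u^j=T+V(z)+a_j\cdot\xi/u^j.\tag{9}$$

The maximum of these functions is least at $(\xi,z)=0$. We shall cut a channel from that point to a feasible region.

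Suppose first that $k\ge1$. Let $\ell=T^{n/(n+1)}$. Choose a unit vector $v\in\mathbb R^k$ and a length $\sigma\in[\ell,2\ell]$. Write $z=sv+\zeta$ with $\zeta\perp v$, and put $\rho=(\xi,\zeta)$. Thus $s$ is the coordinate along the channel and $\rho$ is the displacement across it.

Set $s_1=\sigma+4\sqrt T$ and $s_2=\sigma+8\sqrt T+3$. The depth of the channel is the $C^1$ function $W(s)$ that vanishes for $s\le-4$ and has the following second derivative. Here $M=W(s_2)$ and $s_3=s_2+2\sqrt M$.

| Interval | $(-4,-1)$ | $(-1,\sigma)$ | $(\sigma,s_1)$ | $(s_1,s_2)$ | $(s_2,s_2+\sqrt M)$ | $(s_2+\sqrt M,s_3)$ |
|---|---|---|---|---|---|---|
| $W''$ | $1$ | $0$ | $1$ | $-1$ | $-1$ | $1$ |

Integration gives $W'(s_2)=0$ and $W(s_3)=W'(s_3)=0$. We set $W=0$ beyond $s_3$. Since $W\ge0$ and $W'$ is Lipschitz with constant 1,

$$|W'|\le\sqrt{2W},\qquad W(s)\le(s+4)^2/2.\tag{10}$$

The following properties also follow by integration, using $\sigma\le2T$:

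$$W'\ge0\text{ on }(-\infty,-1],\qquad W'\ge3\text{ on }[-1,s_1],\qquad W'\le0\text{ on }[s_2,\infty);\tag{11}$$

$$W\ge9/2\text{ on }[-1,1],\qquad W\ge3\sigma+8T\text{ on }[s_1,s_2];\tag{12}$$

$$W(s)\le8(1+|s|)\text{ for }s\le\sigma,\qquad W\le CT,\qquad s_3\le\sigma+C\sqrt T.\tag{13}$$

If $k=0$, we simply take $\rho=\xi$ and $W\equiv2T$.

In both cases let $U=\{(\xi,z)\mid\|\rho\|^2<W\}$. On $U$ define

$$r\triangleq\|\rho\|^2/W,\qquad b\triangleq W(1-r)^2,$$

and set $b=0$ elsewhere. On $U$,

$$b_s=W'(1-r^2),\qquad\nabla_\rho b=-4(1-r)\rho.\tag{14}$$

Both $b$ and $\nabla b$ tend to zero at the boundary of $U$, so $b$ is $C^1$. Away from the jumps of $W''$, its second derivatives on $U$ are

$$b_{ss}=W''(1-r^2)+\frac{2r^2W'^2}{W},\qquad \nabla_\rho b_s=-\frac{4rW'}{W}\rho,\qquad \nabla^2_\rho b=-4(1-r)\,\mathrm{Id}+\frac{8\rho\rho^{\mathsf T}}{W}.$$

By (10) these are bounded by an absolute constant. Hence $\nabla b$ is Lipschitz on $\mathbb R^n$ with an absolute constant. Also $\|\nabla b\|\le C\sqrt W\le C\sqrt T$. If $k\ge1$, (10) further gives $\|\nabla b\|\le CV(z)$.

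Define

$$G^j(\xi,z)\triangleq T+V(z)+a_j\cdot\xi/u^j-b(\xi,z).$$

The key point is that the channel removes the stationary point of (9) and creates no nearly stationary point outside the feasible set.

<u>Proposition 4</u>

At any point where $\max_jG^j\ge-2$, every convex combination $q$ of the gradients of the largest $G^j$ satisfies $\|q\|\ge1/(4d)$.

<u>Proof</u>

Suppose $\xi\ne0$. Each index attaining the maximum has $a_j\cdot\xi/u^j\ge3\|\xi\|/(4d)$. By (14), $\xi\cdot\nabla_\xi b\le0$. Thus $q\cdot(\xi,0)\ge3\|\xi\|/(4d)$, which suffices.

Now suppose $\xi=0$. If $k=0$, then $G^j=1-T<-2$ and there is nothing to prove. If $k\ge1$, the $z$-component of $q$ is $q'=z/V-\nabla_zb$. On $U$, its components along and across $v$ are

$$q_s=s/V-W'(1-r^2),\qquad q_\zeta=[1/V+4(1-r)]\zeta.$$

By (12), points with $\|z\|\le1$ lie in $U$ and have $r\le1/4$. In cases (i) and (ii) below we therefore have $\|z\|/V\ge1/\sqrt2$.

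(i) *The point is outside $U$.* Then $\|q'\|=\|z\|/V\ge1/\sqrt2$.

(ii) *The point is in $U$ and $r>1/4$.* Then $\sqrt W\le2\|\zeta\|$, so (10) and (14) give

$$|b_s|\le2(1-r)\sqrt{2W}\le\sqrt2\,\|\nabla_\zeta b\|.$$

Since $\|\nabla_\zeta b\|\le\|q_\zeta\|$, we have $\|\nabla_zb\|\le\sqrt3\,\|q'\|$. Hence $1/\sqrt2\le\|z\|/V\le(1+\sqrt3)\|q'\|$, and $\|q'\|\ge1/4$.

(iii) *The point is in $U$ and $r\le1/4$.* If $-1\le s\le s_1$, then $q_s\le1-45/16<-1$ by (11).

If $s\le-1$ or $s\ge s_2$, then $sW'\le0$, so $|q_s|\ge|s|/V$. Here $|s|\ge1$, and (10) gives $\|\zeta\|^2\le W/4\le25s^2/8$. Thus $V\le3|s|$ and $|q_s|\ge1/3$.

Finally, let $s_1\le s\le s_2$. By (12), $W\ge64$, so $\|\zeta\|\le\sqrt W/2\le W/16$. Also $b\ge9W/16$. Using $V\le1+s+\|\zeta\|$ and (12), we obtain for every $j$

$$G^j\le T+1+s_2-W/2\le4+8\sqrt T-3T<-2.$$

Such points are excluded by the hypothesis. □

Let $\tilde b$ be the convolution of $b$ with a smooth probability density supported in a ball about $0$ of radius at most 1. Take the radius, depending only on $T$ and $n$, small enough that $|\tilde b-b|\le1$ and $\|\nabla\tilde b-\nabla b\|\le1/(8d)$. Define the $C^\infty$ systems

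$$g^j\triangleq f^j/u^j-\tilde b\circ\Phi,\qquad h^j\triangleq\frac{u^j}{1+\delta/3}\,g^j.\tag{15}$$

Let $K$ be the support of $\tilde b\circ\Phi$, a compact set. Outside $K$ we have $h=f/(1+\delta/3)$, whatever the values of $\eta$, $v$ and $\sigma$.

<u>Proposition 5</u>

There are constants $\Lambda$ and $\mu$, depending only on $n$ and $m$, such that the normalization (3) takes $g$ into $\mathcal G(CT)$ and $h$ into $\mathcal G(CT,\delta)$. The sublevel sets of $\psi$ and $\phi$ are compact.

<u>Proof</u>

Let $\tilde G^j$ be $G^j$ with $b$ replaced by $\tilde b$, so that $g^j=\tilde G^j\circ\Phi$. This replacement does not change which indices attain the maximum. Proposition 4 therefore gives a margin $1/(8d)$ wherever $\max_j\tilde G^j\ge-1$. Since $\|\Phi_x-\mathrm{Id}\|\le1/3$, the system $g$ has margin $\mu=1/(12d)$ wherever $\psi\ge-1$.

Regarding $V$ as a function of $x$, we have

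$$\nabla^2g^j=\Phi_x^{\mathsf T}(\nabla^2\tilde G^j)\Phi_x-(\eta\cdot\nabla_\xi\tilde G^j)\nabla^2V.$$

The first term is bounded by $C$. The second vanishes if $k=0$. If $k\ge1$, it is bounded because $\|\nabla_\xi\tilde G^j\|\le CV$ and $\|\nabla^2V\|\le1/V$. We may thus take $\Lambda=C\ge1$.

Next, $\psi(0)\le\frac32(T+1)$ and $\|\nabla g^j(0)\|\le C\sqrt T$, which proves the assertion about $g$. The factors $(1+\delta/3)/u^j$ lie in $[1,1+\delta]$ because $\delta\le1$, which proves the assertion about $h$. Compactness of the sublevel sets follows from (9), since $\tilde b$ is bounded. □

Now choose $\eta$, $v$ and $\sigma$ independently and uniformly from their ball, sphere and interval. If $k=0$, choose only $\eta$.

<u>Proposition 6</u>

For every fixed $x\in\mathbb R^n$, $\ \Pr(x\in K)\le C\delta^{-d}T^{-e}$.

<u>Proof</u>

The vector $\xi$ depends only on $\eta$ and is uniform in a ball of radius at least $\delta T/3$. Hence

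$$\Pr(\|\xi\|\le R)\le\big(3R/(\delta T)\big)^d.\tag{16}$$

If $k=0$, then $d=n$ and $x\in K$ implies $\|\xi\|\le C\sqrt T$. The probability is at most $C\delta^{-d}T^{-n/2}$, as required.

Let $k\ge1$, so that $d=m-1$. The number $V=V(z)$ is fixed, while $s$ and $\zeta$ depend only on $v$. For $R\ge1$,

$$\Pr(\|\zeta\|\le R)\le C(R/V)^{k-1},\qquad \Pr(|s-\sigma|\le R\mid\eta,v)\le2R/\ell.\tag{17}$$

The first bound is trivial if $k=1$ or $V\le2R$. Otherwise the event confines $v$ to two spherical caps of angular radius at most $CR/V$.

If $x\in K$, then $\Phi(x)$ is within distance 1 of a point of $\overline U$. The axial coordinate of that point lies in $[-4,\sigma]$ or in $[\sigma,s_3]$. By (13), these alternatives imply respectively

$$\|\rho\|\le C\sqrt V,\qquad V\le C\ell;\tag{18}$$

$$\|\rho\|\le C\sqrt T,\qquad|s-\sigma|\le C\sqrt T,\qquad V\ge\ell-1\ge\ell/2.\tag{19}$$

By (16), (17) and independence, (18) has probability at most $C\delta^{-d}T^{-d}V^{(d-k+1)/2}$. It is impossible unless $1\le V\le C\ell$. Its probability is therefore at most

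$$C\delta^{-d}\max\{T^{-d},\ T^{-d}\ell^{(d-k+1)/2}\}.$$

Similarly, (19) has probability at most $C\delta^{-d}T^{-d/2}(\sqrt T/\ell)^k$. The choice $\ell=T^{n/(n+1)}$ balances the two contributions:

$$T^{-d}\ell^{(d-k+1)/2}=T^{-d/2}(\sqrt T/\ell)^k=T^{-n/2+k/(n+1)}.$$

Since $k=n+1-m$, we have $n/2-k/(n+1)=n/2-1+m/(n+1)\ge e$. Also $d=m-1\ge e$. □

<u>Theorem 3</u>

Let $n\ge1$, $m\ge2$ and $d=\min\{n,m-1\}$. There are $c>0$ and $\kappa_0$, depending only on $n$ and $m$, with the following property. For all $\kappa\ge\kappa_0$, all $0<\delta\le1$ and every randomized algorithm, there is an $h\in\mathcal G(\kappa,\delta)$ that the algorithm solves within

$$c\,\delta^d\kappa^e$$

evaluations with probability at most $1/2$. The system may be taken $C^\infty$, with $\phi$ having compact sublevel sets. The conclusion holds even if evaluations return derivatives of all orders.

<u>Proof</u>

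Take $T=\kappa/C$, with $C$ as in Proposition 5, and take $\kappa_0$ large enough that $T\ge25$. The normalization (3) does not depend on $(\eta,v,\sigma)$, so we may argue in the unnormalized variables.

Fix the random seed. Let $x_1,\dots,x_N$ be the first $N$ points chosen when all answers come from $f/(1+\delta/3)$, or all such points if there are fewer. They do not depend on $(\eta,v,\sigma)$. If none belongs to $K$, then $h$ agrees with this decoy near each of them. By induction the algorithm chooses the same points for $h$, and all are infeasible.

By Proposition 6, the probability of success is at most $CN\delta^{-d}T^{-e}$. This remains true after averaging over the seed, and hence holds for some fixed $(\eta,v,\sigma)$. It is at most $1/2$ when $N\le c\delta^d\kappa^e$ and $c$ is small enough. □

<u>Corollary</u>

Fix $n\ge1$ and $m\ge2$, let $\kappa\to\infty$, and require success with probability at least $2/3$ on every system in the class.

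(i) For fixed $\delta\in(0,1]$, the optimal number of evaluations on $\mathcal G(\kappa,\delta)$ is $\Theta(\kappa^e)$.

(ii) The optimal number for scale-invariant algorithms on $\mathcal G(\kappa)$ lies between $c\kappa^e$ and $C\kappa^e\log^m\kappa$. In particular, it is not $O(\kappa)$ if $n,m\ge3$.

(iii) If $n\ge2m-1$ and $\delta=\delta(\kappa)\in(0,1]$, then $O(\kappa)$ evaluations suffice on $\mathcal G(\kappa,\delta)$ if and only if $\delta=O(\kappa^{-(m-2)/(m-1)})$.

<u>Proof</u>

Part (i) combines Theorems 1 and 3.

For (ii), take $\delta=1$. A scale-invariant algorithm has the same probability of success on the two systems in (15), and the first belongs to $\mathcal G(\kappa)$ after normalization. The upper bound is Theorem 2. All three terms of (1) exceed 1 when $n,m\ge3$.

In (iii) we have $d=e=m-1$, so the lower bound is $c(\delta\kappa)^{m-1}$. Compare this with Theorem 1(ii). □

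## 5. EXAMPLES

<u>Example 1</u>

The first term of (1) is least when $n\le m-1$, the second when $m-1\le n\le2m-1$, and the third when $n\ge2m-1$. Some values of $e$ are:

| | $n=1$ | $2$ | $3$ | $4$ | $5$ | $6$ | $\ge7$ |
|---|---|---|---|---|---|---|---|
| $m=2$ | $1/2$ | $2/3$ | $1$ | $1$ | $1$ | $1$ | $1$ |
| $m=3$ | $1/2$ | $1$ | $5/4$ | $8/5$ | $2$ | $2$ | $2$ |
| $m=4$ | $1/2$ | $1$ | $3/2$ | $9/5$ | $13/6$ | $18/7$ | $3$ |

For four inequalities in seven unknowns satisfying H1–H3, the algorithm of [1] uses $O(\kappa)$ evaluations. Every scale-invariant algorithm needs order $\kappa^3$ in the worst case. The scaling supplied with a problem can thus carry information that is expensive to recover once it has been normalized away.

<u>Example 2</u>

The gap depends on the fact that the hypothesis of [1] involves only the largest constraints. Suppose that $g\in\mathcal G(\kappa)$ satisfies H2 with $I(x)$ enlarged to $\{j\mid g^j(x)\ge-1\}$, and let $h^j=g^j/w^j$ with $w\in[1,2]^m$. Wherever $\phi\ge-1/2$, the indices attaining $\phi$ belong to this enlarged set. Convex combinations of their gradients $\nabla h^j$ therefore have norm at least $1/2$. After normalization, $h\in\mathcal G(4\kappa)$, and the algorithm of [1] solves it in $O(\kappa)$ evaluations without knowing $w$.

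## APPENDIX

The algorithm of [1] has parameters $\gamma\in(0,\frac12)$, $\beta\in(0,1)$, $\varepsilon_1>0$ and $L>1$. Put

$$\theta(x,p)\triangleq\max_j[g^j(x)+g^j_x(x)p]-\psi(x).$$

Let $p^1$ be a solution of $g(x)+g_x(x)p\le0$ with least maximum norm. If $p^1$ exists and $\|p^1\|_\infty\le L$, the search direction $p$ minimizes $\theta(x,\cdot)$ over $\|p-p^1\|_\infty\le\varepsilon_1$. Otherwise it minimizes $\theta(x,\cdot)$ over $\|p\|_\infty\le1$. The step length is the first $\tau\in\{1,\beta,\beta^2,\dots\}$ with $\psi(x+\tau p)-\psi(x)\le\gamma\tau\theta(x,p)$.

<u>Proposition A1</u>

Started at $0$, this algorithm solves every $g\in\mathcal G(\kappa)$ in $O(\kappa)$ evaluations. The implied constant depends only on $n$ and the four parameters.

<u>Proof</u>

Let $\psi(x)>0$ and $\varepsilon=\min\{\varepsilon_1,1\}$. By (4) and H1,

$$\min_{\|p\|\le\ell}\theta(x,p)\le-\ell+\ell^2/2\le-\ell/2\qquad(0<\ell\le1).\tag{20}$$

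We claim that the search direction satisfies $\theta(x,p)\le-\varepsilon/4$. For the second type of direction, use (20) with $\ell=1$. For the first type, $\theta(x,p)\le\theta(x,p^1)\le-\psi(x)$, which suffices if $\psi(x)\ge\varepsilon/4$. If $\psi(x)<\varepsilon/4$, then (20) with $\ell=2\psi(x)$ gives $\|p^1\|_\infty\le\varepsilon/2$. The cube about $p^1$ then contains $B(0,\varepsilon/2)$, and (20) proves the claim.

Also $\|p\|\le P\triangleq\sqrt n\,(L+\varepsilon_1)$. By H1 and convexity of $\theta(x,\cdot)$,

$$\psi(x+\tau p)-\psi(x)\le\tau\theta(x,p)+\tau^2P^2/2\qquad(0\le\tau\le1).$$

The step length test therefore holds whenever $\tau\le\varepsilon/(4P^2)$. Each iteration uses a bounded number of evaluations and decreases $\psi$ by at least $\gamma\beta\varepsilon^2/(16P^2)$. Since $\psi(0)\le\kappa$, the result follows. □
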